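\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ni}{\mathcal{N}_i}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Topology Inference for Consensus Networks with Switching Weights and Noise: The Exponential Cost of a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus theory allows the interaction weights of a network to change at every step. This paper infers the directed topology of such a network from one noisy trajectory, with no dwell time, no finite set of modes and no statistical model of the switching. The weights and the process noise covariance follow an unknown deterministic schedule. We assume Gaussian noises, a uniformly conditioned process noise covariance, a known observation noise variance, a fixed exponential consensus rate and a polynomially bounded initial state. For $n$ nodes of in-degree at most $d$, with time-averaged edge weights at least $\epsilon$, we recover the graph exactly from $(2^d/\epsilon)^{O(1)}\log n$ observations. We then prove that $(2^d/\epsilon)^{\Omega(1)}\log n$ observations are necessary for large $d$, even $n\ge d^2$ and $\epsilon\le c/d$. This lower bound needs the noise covariance to switch, but only within an arbitrarily small fixed factor of the identity. On the same hard instances, $O(d\epsilon^{-2}\log n)$ observations suffice if the schedule can be replayed, so single and multiple trajectories are exponentially separated. We also show that the average weights, unlike the graph, are not identifiable from one trajectory. Extensions give consistency under switching driven by past states, and a running time nearly quadratic in $n$ for doubly stochastic weights with diagonal noise covariance.
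\end{abstract}

\section{Introduction}

In a network system (NS), each node updates its state from the states of a few neighbors. Topology inference asks who those neighbors are, given only a record of the states. Li, He, Chen and Guan \cite{li} studied this problem for a fixed topology matrix under process and observation noise. They compared two kinds of data: many trajectories obtained by restarting the system, and one long trajectory. They showed that, after a correction for the observation noise, the single trajectory also gives a consistent estimator.

The matrices of consensus networks are often not fixed. Links fail, transmissions are scheduled, and gains are retuned. The convergence theory was built for this situation, and it requires little more than connectivity of the union of the graphs over time \cite{jlm,moreau,noot}. The union graph is therefore the natural object to infer. In \cite{li}, a voting procedure is proposed, without a guarantee, for a fixed adjacency structure with varying weights, and switching topologies are named as a direction for further work.

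\textit{\textbf{Motivations:}}
Two questions arise. First, does one trajectory determine the graph when the matrix may be new at every step? Each step then adds up to $nd$ unknown weights and only $n$ measurements, so the matrices cannot be tracked. Pooling the data does not solve the problem, because weights that vary together with the state covariance create false edges in a regression. Second, is one trajectory still an adequate substitute for many? Restarts give repeated samples of each matrix, whereas a single trajectory uses each matrix once.

\textit{\textbf{Contributions:}}
We answer the first question positively and the second negatively. The noises are Gaussian, the observation noise variance is known, and the process noise covariance $Q_t$ is unknown and may switch within $I\preceq Q_t\preceq qI$.

\begin{itemize}
\item We construct an estimator that concentrates on moments when a node nearly agrees with its neighbors. It estimates a positively reweighted time average of the weights, with no stability assumption. Consider a deterministic schedule with a fixed exponential consensus rate, in-degree at most $d$, average edge weights at least $\epsilon$ and a polynomially bounded initial state. The estimator then recovers the graph from $(2^d/\epsilon)^{O(1)}\log n$ observations (Theorems \ref{th:score} and \ref{th:upper}).

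\item We prove that this is optimal up to the constant in the exponent, for every fixed $q>1$, large $d$, even $n\ge d^2$ and $\epsilon\le c/d$ (Theorem \ref{th:lower}). The hard networks are doubly stochastic, contract at every step, and use every edge at every step. With restarts they are learned from $O(d\epsilon^{-2}\log n)$ observations (Theorem \ref{th:multi}). For $\epsilon=c/d$, one trajectory thus needs $2^{\Theta(d)}\log n$ observations, while multiple trajectories need $O(d^3\log n)$ in total.

\item We show that for $q>1$ even an infinite trajectory does not determine the average weights (Theorem \ref{th:nonid}). We also prove consistency for switching driven by past states (Corollary \ref{co:adaptive}), and give a fast algorithm for doubly stochastic weights with diagonal $Q_t$ (Theorem \ref{th:fast}).
\end{itemize}

\textit{\textbf{Organizations:}}
Section \ref{s:related} reviews earlier work and Section \ref{s:model} sets up the problem. Section \ref{s:method} describes the estimator. Section \ref{s:perf} contains the upper and lower bounds, Section \ref{s:ext} the extensions, and Section \ref{s:conc} the conclusions. Longer proofs are collected in the Appendix.

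\section{Related Work}\label{s:related}

\textit{Fixed topologies.}
Under stability and regularity conditions, a sparse fixed matrix can be learned from a number of observations that is polynomial in the degree and logarithmic in $n$ \cite{bento}, also with observation noise \cite{loh,lyu}. The estimator of \cite{li} subtracts the observation noise covariance from the sample covariance and is applied to marginally stable systems as well. Tu, Frostig and Soltanolkotabi \cite{tu} compare few and many trajectories for regression with a fixed coefficient matrix.

\textit{Time-varying and switching topologies.}
The guarantees we know restrict the variation or require further information. They assume smooth variation \cite{ding}, independent random coefficients \cite{halder}, a finite set of modes \cite{vidal,hojjatinia,baingana}, observed mode labels \cite{wangtyagi}, or designed inputs together with a dwell time \cite{wsd}. Their goal is to estimate the dynamics. We make none of these assumptions, and Theorem \ref{th:nonid} shows that even the mean dynamics is then out of reach. To our knowledge, neither identifiability of the union graph nor its sample complexity was known in this setting.

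\textit{Origins of the techniques.}
Coefficients that depend on the regressors are a classical difficulty for panel data. There, units whose regressors barely change play a special role in identification \cite{graham,hoderlein}, and our use of local agreement is an analogue of that idea. The noise correction is a deconvolution kernel \cite{stefanski,fan}, with the sharp frequency cutoff used for normal mixtures in \cite{zhang}. The search over neighborhoods follows \cite{bms}. Lower bounds exponential in the degree are known for Ising models with strong couplings \cite{santhanam}. In our networks the total weight into a node is one, and the cause of hardness is different. It is the exact symmetry in Lemma \ref{le:mask}, which we embed in a network by a two-fold lift as in \cite{bilu}. Theorem \ref{th:nonid} uses a differential identity of the type found by John \cite{john}.

\section{Preliminaries and Problem Formulation}\label{s:model}

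\subsection{Graph Basics and Notations}
The unknown directed graph $\G$ has node set $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. Node $i$ has in-neighbor set $\Ni\subseteq\mathcal V\setminus\{i\}$, and $|\Ni|\le d$ for a known $d\ge1$. Superscripts denote entries. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\TV$ is the total variation distance.

For $U\subseteq\mathcal V$, let $\mathcal Z_U$ be the space of vectors that are supported on $U$ and sum to zero. Let $\Pi_U$ be the orthogonal projection onto $\mathcal Z_U$, and put $\Pi=\Pi_{\mathcal V}$. Thus $\Pi_Ux$ is the disagreement of $x$ within $U$. The mean of $x$ over $U$ is $\bar x^U$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the noise parameters $q,r$ below and may change between occurrences. Throughout, $0<\delta<1/2$.

\subsection{System Model}
We observe $y_1,\dots,y_{T+1}$, with $T\ge1$, from
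\begin{equation}\label{eq:model}
x_{t+1}=W_tx_t+\theta_t,\qquad y_t=x_t+\upsilon_t .
\end{equation}
The initial state $x_0$ is deterministic. Each $W_t$ is nonnegative with row sums one, and $W_t^{ij}=0$ unless $j\in\Ni\cup\{i\}$. In particular, the system is only marginally stable.

\begin{assumption}[Noise and timing]\label{as:noise}
There is a filtration $(\F_t)_{t\ge0}$ for which $x_t,y_t,Q_t,W_t$ and $W_{t+1}$ are $\F_t$-measurable. Given $\F_t$, the noises $\theta_t\sim N(0,Q_t)$ and $\upsilon_{t+1}\sim N(0,rI)$ are independent. The variance $r\ge0$ is known, and $I\preceq Q_t\preceq qI$.
\end{assumption}

The lower bound on $Q_t$ fixes the unit of measurement. We let $Q_t$ switch because noise that enters through the links changes when the links do. We call $(W_t,Q_t)_{t\ge0}$ the \emph{schedule}. Every deterministic schedule meets the timing requirement. Results for deterministic schedules extend, by conditioning, to random schedules drawn before the system is run. Assumption \ref{as:noise} also lets $W_t$ depend on the states up to time $t-1$, though not on $x_t$.

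Write $\overline W=\frac1T\sum_{t=1}^TW_t$ and $\Phi(t,s)=W_{t-1}\cdots W_s$, with $\Phi(t,t)=I$.

\begin{assumption}[Edge usage]\label{as:edge}
For some $\epsilon\in(0,1]$, $\overline W^{ij}\ge\epsilon$ whenever $j\in\Ni$.
\end{assumption}

\begin{assumption}[Consensus rate]\label{as:rate}
For some $\kappa\ge1$, $\|\Pi\Phi(t+l,t)\|\le\kappa e^{-l/\kappa}$ for all $t,l\ge0$.
\end{assumption}

Under Assumption \ref{as:edge}, $\G$ is the union of the graphs in use, and an edge may be absent most of the time. Assumption \ref{as:rate} says that the noise-free system reaches consensus uniformly. It does not require any single $W_t$ to be connected. For doubly stochastic matrices, $\kappa$ is independent of $n$ if products over windows of a fixed length have a fixed singular value gap. Suppose instead that doubly stochastic matrices have positive diagonals, positive entries at least $\alpha$, and a strongly connected union over every $\ell$ consecutive steps. Then $\kappa=O(\ell n^2/\alpha)$ \cite{noot}.

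\subsection{Basic Inference Principles and Problem of Interest}
Let $R_t=\E[x_tx_t^\tp]$ for a deterministic schedule. With restarts, each $W_t$ is determined by $\E[x_{t+1}x_t^\tp]=W_tR_t$. A regression along one trajectory targets
\begin{equation}\label{eq:pooled}
\Big(\sum\nolimits_tW_tR_t\Big)\Big(\sum\nolimits_tR_t\Big)^{-1}.
\end{equation}
This equals $W$ if $W_t\equiv W$. In general it is an average with \emph{matrix} weights, and such an average does not preserve zeros.

For example, let $X,N_1,N_2$ be independent standard normals, and let $B=\pm\beta X+N_1$ and $Y=\pm wX+N_2$ with a common hidden fair sign. Then $\E[XB]=\E[XY]=0$ and $\E[BY]=\beta w$. Regression declares that $B$ drives $Y$ and that $X$ does not, and both conclusions are wrong.

Our problem is to recover $\G$ exactly from one trajectory, and to determine how long that trajectory must be.

\section{The Proposed Topology Inference Method}\label{s:method}

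\subsection{Agreement-based Scores}
We replace the matrix weights in \eqref{eq:pooled} by positive scalars. Suppose that $U$ contains $i$ and all its in-neighbors. If the nodes of $U$ agree, the expected next state of $i$ is their common value, whatever $W_t$ is. A small deviation of node $j$ changes this expectation at rate $W_t^{ij}$. The deviation also carries information about the hidden matrix. This has no first-order effect, since all matrices give the same prediction at agreement.

Agreement is never exact, and it is seen through noise. We treat both issues in the frequency domain. Given an accuracy $\eta\in(0,1]$, put
\begin{equation}\label{eq:L}
\Lambda=4^{d+1}/\eta,\qquad L=\sqrt{\tfrac83\log\Lambda}.
\end{equation}
For $k=|U|-1\ge1$ and $\mathcal B=\{\xi\in\mathcal Z_U:\|\xi\|\le L\}$, define
\begin{equation}\label{eq:kernel}
K_U(y)=(2\pi)^{-k/2}\int_{\mathcal B}e^{r\|\xi\|^2/2}\cos\ip{\xi}{y}\,d\xi .
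\end{equation}
This kernel depends on $y$ only through $\|\Pi_Uy\|$. The exponential factor cancels the observation noise in expectation, as the subtracted covariance does in \cite{li}.

\begin{itemize}
\item \textbf{Agreement-based score}: $\hat a_{ij}(U)=\frac1T\sum_{t=1}^TZ_t$, where
\begin{equation}\label{eq:score}
Z_t=\frac{K_U(y_t)}{|U|}-(y_{t+1}^i-\bar y_t^U)\,\partial_jK_U(y_t).
\end{equation}
\end{itemize}

To describe its target, let $\mu_t=W_{t-1}x_{t-1}$, and let $Q_{t-1}^U$ be $\Pi_UQ_{t-1}\Pi_U$ viewed as an operator on $\mathcal Z_U$. Set
\begin{equation}\label{eq:p}
p_t(U)=\frac{\exp\big(-\frac12\|(Q_{t-1}^U)^{-1/2}\Pi_U\mu_t\|^2\big)}{(\det Q_{t-1}^U)^{1/2}}\in(0,1].
\end{equation}
This is $(2\pi)^{k/2}$ times the density at zero of $\Pi_Ux_t$ given $\F_{t-1}$. Define
\begin{equation}\label{eq:a}
a_{ij}(U)=\frac1T\sum_{t=1}^Tp_t(U)\,W_t^{ij}.
\end{equation}
A triple $(i,j,U)$ is \emph{admissible} if $\Ni\cup\{i\}\subseteq U$, $|U|\le2d+1$ and $j\in U\setminus\{i\}$. There are at most $n^{2d+1}$ such triples.

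\begin{theorem}[Causality under switching]\label{th:score}
Let Assumption \ref{as:noise} hold and let $T\ge Cd\Lambda^{3(1+r)}\log(n/\delta)$. With probability at least $1-\delta$, every admissible triple satisfies
\[
|\hat a_{ij}(U)-a_{ij}(U)|\le\eta .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{p:score}.
\end{proof}

The target $a_{ij}(U)$ vanishes exactly when $i$ never uses $j$ during the observation window. Theorem \ref{th:score} places no condition on the size of the states or on the consensus rate. Those quantities matter only through the weights $p_t(U)$.

\subsection{From Scores to the Topology}
The scores are reliable only when $U$ contains the unknown neighborhood. Algorithm \ref{alg} therefore tests each proposed neighborhood against all its small enlargements. Until Section \ref{s:fast}, the candidate sets are $\mathcal C_i=\mathcal V$.

\begin{algorithm}[t]
\caption{Recover the graph from the scores}\label{alg}
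\begin{algorithmic}[1]
\REQUIRE Scores $\hat a_{ij}(U)$, threshold $\eta$, degree bound $d$, candidate sets $\mathcal C_i\ni i$.
\ENSURE Estimated in-neighbor sets $\widehat{\mathcal N}_i$.
\FOR{$i\in\mathcal V$}
\FOR{$S\subseteq\mathcal C_i$ with $i\in S$ and $|S|\le d+1$}
\STATE Accept $S$ if $\hat a_{ij}(U)\le\eta$ for all $S\subseteq U\subseteq\mathcal C_i$ with $|U|\le2d+1$ and all $j\in U\setminus S$.
\ENDFOR
\STATE Set $\widehat{\mathcal N}_i=S\setminus\{i\}$ for a smallest accepted $S$, or $\widehat{\mathcal N}_i=\emptyset$ if none is accepted.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Correctness of the search]\label{le:search}
Suppose that $\Ni\subseteq\mathcal C_i$ for all $i$. Suppose also that, for every admissible triple, $\hat a_{ij}(U)>\eta$ if and only if $j\in\Ni$. Then Algorithm \ref{alg} returns $\G$.
\end{lemma}
\begin{proof}
The set $\Ni\cup\{i\}$ is accepted. If $S$ omits some $j\in\Ni$, then $(i,j,S\cup\Ni)$ is admissible and rejects $S$. Hence $\Ni\cup\{i\}$ is the unique smallest accepted set.
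\end{proof}

\section{Inference Performance Analysis:\\ Single versus Multiple Trajectories}\label{s:perf}

\subsection{Recovery from a Single Trajectory}
Define
\begin{equation}\label{eq:h}
h=2\sqrt q\,\kappa^2,\qquad t_0=\kappa\log(1+\kappa\|\Pi x_0\|).
\end{equation}

\begin{theorem}[Exact recovery]\label{th:upper}
Let the schedule be deterministic and let Assumptions \ref{as:noise}--\ref{as:rate} hold. Suppose that
\begin{equation}\label{eq:T}
T\ge Cd\left(\frac{(16q\kappa^4)^d}{\epsilon}\right)^{3(1+r)}\log\frac n\delta+\frac{2t_0}{\epsilon}.
\end{equation}
Then Algorithm \ref{alg}, with the scores \eqref{eq:score} and $\eta=\epsilon h^{-2d}/10$, returns $\G$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
See Appendix \ref{p:upper}.
\end{proof}

The bound involves neither the number of distinct matrices nor the number of switches. For fixed $d,\epsilon,\kappa$ it is logarithmic in the network size. For the jointly connected sequences described after Assumption \ref{as:rate}, it is polynomial in $n$ when $d$ is fixed.

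\subsection{Recovery from Multiple Trajectories}
If the system can be restarted with the same schedule, the noise-corrected estimator of \cite{li} can be applied across trajectories, separately at each time and on each small set $U$. The resulting bound uses standard arguments and serves as our benchmark.

\begin{theorem}[Replayed schedules]\label{th:multi}
Let the schedule be deterministic and let Assumptions \ref{as:noise} and \ref{as:edge} hold. From
\[
m\ge Cd\epsilon^{-2}\log(nT/\delta)
\]
independent trajectories with the same schedule and initial state, $\G$ can be recovered with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
See Appendix \ref{p:multi}.
\end{proof}

\subsection{The Exponential Cost Is Unavoidable}
The exponential factor in \eqref{eq:T} reflects how rarely $d$ nodes agree. The next lemma shows that the other observations can be almost useless. It concerns a node with next state $Y$, one neighbor with state $B$, and $D$ further neighbors with states $X$:
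\begin{equation}\label{eq:block}
\begin{gathered}
X\sim N(0,sI_D),\qquad B=\ip{\beta}{X}+N_1,\\
Y=\ip{w}{X}+\gamma B+N_2 .
\end{gathered}
\end{equation}
Here $N_1,N_2$ are standard normals, independent of each other and of everything else. The parameters $(s,\beta,w)$ are hidden.

\begin{lemma}[Masking a constant coupling]\label{le:mask}
For every $g_0\in(0,1/2]$ there is $c_0>0$ with the following property. For $D\ge2$ and $0<\gamma_0\le c_0/D$, there are probability laws $\pi_+,\pi_-$ on the set
\[
(1+g_0^2)^{-1}\le s\le1,\quad\|\beta\|\le g_0,\quad\|w\|_\infty\le\frac1{8D}
\]
for which
\[
\TV(P_+,P_-)\le7e^{-c_0D}.
\]
Here $P_\pm$ is the law of $(X,B,Y)$ when $\gamma=\pm\gamma_0$ and $(s,\beta,w)\sim\pi_\pm$.
\end{lemma}
\begin{proof}
See Appendix \ref{p:mask}.
\end{proof}

Correlating $w$ with $\beta$ creates a false covariance between $B$ and $Y$. This alone would be detected, because the false covariance is proportional to $\|X\|^2$ and the true one is constant. The proof ties $s$ to the correlation in such a way that this difference cancels exactly, outside an event of exponentially small probability.

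Let $\mathcal H$ be the class of systems \eqref{eq:model} that have a deterministic schedule, satisfy Assumption \ref{as:noise}, start at $x_0=0$, and have the following properties at \emph{every} time $t$:
\begin{itemize}
\item $W_t$ is doubly stochastic and $\|\Pi W_t\|\le3/4$;
\item $W_t^{ij}\ge\epsilon$ whenever $j\in\Ni$.
\end{itemize}
These systems satisfy Assumption \ref{as:edge} for every $T$, and Assumption \ref{as:rate} with $\kappa=4$.

\begin{theorem}[Lower bound for a single trajectory]\label{th:lower}
For every $q>1$ there are $c>0$ and $d_*$ such that the following holds. Let $d\ge d_*$, let $n\ge d^2$ be even, and let $0<\epsilon\le c/d$ and $r\ge0$. If
\begin{equation}\label{eq:lower}
T\le c\max\{e^{cd},\epsilon^{-2}\}\log n,
\end{equation}
then every estimator based on one trajectory returns $\G$ with probability at most $\exp(-n^{1/4}/6)$ on some system in $\mathcal H$.
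\end{theorem}
\begin{proof}
See Appendix \ref{p:lower}.
\end{proof}

Consider all systems with a deterministic schedule that satisfy Assumptions \ref{as:noise}--\ref{as:rate} and $\|\Pi x_0\|\le n$. Let $T^*$ be the least integer such that, for each $T\ge T^*$, some estimator recovers $\G$ from one trajectory of each such system with probability at least $2/3$.

\begin{corollary}[Sample complexity and separation]\label{co:main}
Fix $q>1$, $r\ge0$ and $\kappa\ge4$. There are $c',C'>0$, depending only on these, such that for all large $d$, even $n\ge d^2$ and $0<\epsilon\le c/d$,
\[
(2^d/\epsilon)^{c'}\log n\le T^*\le(2^d/\epsilon)^{C'}\log n .
\]
The lower bound already holds on $\mathcal H$. On that class, $O(d\epsilon^{-2}\log n)$ trajectories of two observations each suffice.
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{th:upper}. The lower bound follows from Theorem \ref{th:lower} and $\max\{e^{cd},\epsilon^{-2}\}\ge e^{cd/2}/\epsilon$. The last claim is Theorem \ref{th:multi} with $T=1$.
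\end{proof}

\begin{remark}\label{re:limit}
The hardness is not caused by slow mixing, observation noise or rarely used edges. It holds for $r=0$, and the graph in $\mathcal H$ does not even change. It is caused by the joint variation of the weights and the noise covariance. A tolerance such as $q=1.01$ is enough, but our proof does not cover $Q_t\equiv I$. In that case Theorem \ref{th:upper} still applies, and we do not know whether its dependence on $d$ is optimal.
\end{remark}

\section{Extended Discussions}\label{s:ext}

\subsection{The Average Weights Are Not Identifiable}
One might prefer to estimate $\overline W$ in place of the reweighted average \eqref{eq:a}. The proof of Theorem \ref{th:multi} does so with restarts. With one trajectory it is impossible.

\begin{theorem}[Non-identifiability]\label{th:nonid}
Let $q>1$, $r\ge0$, $n=6$ and $x_0=0$. There are two distributions for an i.i.d.\ sequence $(Q_{t-1},W_t)_{t\ge1}$ that give the same law of $(y_t)_{t\ge1}$ and different values of $\E W_t$. Both produce systems in $\mathcal H$, with $d=5$ and $\epsilon=1/12$.
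\end{theorem}
\begin{proof}
See Appendix \ref{p:nonid}.
\end{proof}

Since $\overline W\to\E W_t$ almost surely under both distributions, no estimator of $\overline W$ is consistent for all schedules.

\subsection{Switching Driven by Past States}
Theorem \ref{th:score} allows the schedule to react to the trajectory with a delay of one step. This covers event-triggered links and adversaries that observe the past.

\begin{corollary}[Adaptive switching]\label{co:adaptive}
Let Assumption \ref{as:noise} hold. Suppose that, almost surely, Assumption \ref{as:rate} holds and $\liminf_{T\to\infty}\overline W^{ij}>0$ on every edge. Then Algorithm \ref{alg} with $\eta=1/\log T$ almost surely returns $\G$ for all sufficiently large $T$.
\end{corollary}
\begin{proof}
See Appendix \ref{p:adaptive}.
\end{proof}

This choice of $\eta$ requires no knowledge of $\epsilon$, $\kappa$ or $q$. The statement is asymptotic, and we do not claim the bound \eqref{eq:T} for adaptive schedules.

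\subsection{A Fast Version for Doubly Stochastic Weights}\label{s:fast}
With $\mathcal C_i=\mathcal V$, Algorithm \ref{alg} examines $n^{O(d)}$ sets. Lagged covariances do not determine the graph, but they can shorten the list of candidates. Let $n_0=(16h^2/\epsilon)^2$ and
\[
\widehat\Sigma=\frac1T\sum_{\epsilon T/2<t\le T}\Pi y_{t+1}y_t^\tp\Pi .
\]
If $n\ge n_0$, take $\mathcal C_i=\{i\}\cup\{j:\widehat\Sigma^{ij}\ge\epsilon/4\}$. Otherwise keep $\mathcal C_i=\mathcal V$.

\begin{theorem}[Screening]\label{th:fast}
In the setting of Theorem \ref{th:upper}, suppose that every $W_t$ is doubly stochastic and every $Q_t$ is diagonal. With probability at least $1-2\delta$, Algorithm \ref{alg} with these candidate sets returns $\G$, using
\[
O(n^2T)+(h/\epsilon)^{O(d)}\,nT
\]
arithmetic operations and evaluations of $K_U$ or its gradient.
\end{theorem}
\begin{proof}
See Appendix \ref{p:fast}.
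\end{proof}

The Laplacian and Metropolis rules on switching undirected graphs give doubly stochastic matrices. For fixed $d,\epsilon,\kappa,q,r,\delta$ and polynomially bounded $x_0$, one may take $T=O(\log n)$, and the cost is $O(n^2\log n)$.

\section{Conclusions}\label{s:conc}
Under Assumptions \ref{as:noise}--\ref{as:rate}, one noisy trajectory determines the union graph of a switching consensus network, although it need not determine the average weights. For deterministic schedules with a fixed consensus rate and a switching noise covariance, the required length is logarithmic in the network size and exponential in the degree. Replaying the schedule removes the exponential factor. The close relation between single and multiple trajectories found in \cite{li} therefore does not extend to switching systems.

Three questions remain: i) the optimal dependence on $d$ when $Q_t\equiv I$; ii) recovery when the observation noise variance is unknown; and iii) fast algorithms for general row-stochastic weights and correlated process noise.

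\appendix

We use the following standard facts \cite{vershynin,tsybakov}. An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2\ell^2)}$, and the same holds for the lower tail. Also $\Pr\{\chi_D^2\le D/2\}\le e^{-D/16}$. For $m\ge k+u$ independent samples of $N(0,\Gamma)$ in $\R^k$, the sample second moment is within $C\|\Gamma\|\sqrt{(k+u)/m}$ of $\Gamma$ with probability at least $1-2e^{-u}$. Finally, $1-\TV\ge\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the Kullback--Leibler divergence.

\subsection{Proof of Theorem \ref{th:score}}\label{p:score}
\begin{proof}
Fix an admissible triple, so that $k=|U|-1\le2d$. Let $w$ be row $i$ of $W_t$. It is an $\F_{t-1}$-measurable probability vector supported on $U$. Put $u=\Pi_Uw$. Then $\|u\|\le1$, $u^j=w^j-1/|U|$, and
\begin{align}
y_{t+1}^i-\bar y_t^U&=\ip{u}{x_t}+\theta_t^i+\upsilon_{t+1}^i-\bar\upsilon_t^U\label{eq:r1}\\
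&=\ip{u}{y_t}+\omega_t,\label{eq:r2}
\end{align}
where $\omega_t=\theta_t^i+\upsilon_{t+1}^i-\ip{w}{\upsilon_t}$.

In this proof, all volume and surface integrals on $\mathcal Z_U$ include the factor $(2\pi)^{-k/2}$. Let $\nu=\int_{\mathcal B}1$. Since $\int_{\mathcal Z_U}e^{-\|\xi\|^2/8}=2^k\le4^d$,
\begin{equation}\label{eq:vol}
\nu\le4^de^{L^2/8},\qquad\int_{\|\xi\|>L}e^{-\|\xi\|^2/2}\le4^de^{-3L^2/8}.
\end{equation}
For a smooth $f$, the divergence theorem gives
\begin{equation}\label{eq:div}
\Big|\int_{\mathcal B}\partial_u(\xi^jf)\Big|=\Big|\int_{\partial\mathcal B}\frac{\xi^j\ip{u}{\xi}}{L}f\Big|\le\nu\sup_{\partial\mathcal B}|f|.
\end{equation}
The inequality follows from the Cauchy--Schwarz inequality, $\xi^j=\ip{\Pi_Ue_j}{\xi}$, and the identity $\int_{\partial\mathcal B}\ip{e}{\xi}^2/L=\nu\|e\|^2$ for $e\in\mathcal Z_U$.

\begin{itemize}
\item \textit{Part 1: The conditional mean.}
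\end{itemize}
Let $\chi(\xi)=\E[\cos\ip{\xi}{x_t}\mid\F_{t-1}]$ for $\xi\in\mathcal Z_U$. As $Q_{t-1}\succeq I$, we have $|\chi(\xi)|\le e^{-\|\xi\|^2/2}$. Fourier inversion gives $\int_{\mathcal Z_U}\chi=p_t(U)$.

Substitute \eqref{eq:r1} into \eqref{eq:score}. The term $\theta_t^i+\upsilon_{t+1}^i$ is centered given $\F_t$. Given $\F_{t-1}$, the term $\bar\upsilon_t^U$ is centered and independent of $(x_t,\Pi_U\upsilon_t)$, hence of $\partial_jK_U(y_t)$. So neither term contributes to $\E[Z_t\mid\F_{t-1}]$. Averaging over $\upsilon_t$ cancels the factor $e^{r\|\xi\|^2/2}$ in the kernel. Moreover,
\[
\E[\ip{u}{x_t}\sin\ip{\xi}{x_t}\mid\F_{t-1}]=-\partial_u\chi(\xi).
\]
Therefore
\begin{align*}
\E[Z_t\mid\F_{t-1}]&=\int_{\mathcal B}\Big(\frac{\chi}{|U|}-\xi^j\partial_u\chi\Big)\\
&=w^j\int_{\mathcal B}\chi-\int_{\mathcal B}\partial_u(\xi^j\chi).
\end{align*}
By \eqref{eq:vol}, \eqref{eq:div} and \eqref{eq:L},
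\begin{equation}\label{eq:bias}
\big|\E[Z_t\mid\F_{t-1}]-p_t(U)W_t^{ij}\big|\le2\cdot4^de^{-3L^2/8}=\frac\eta2 .
\end{equation}

\begin{itemize}
\item \textit{Part 2: The fluctuations.}
\end{itemize}
Put $\bar K=\nu e^{rL^2/2}\le4^d\Lambda^{(1+4r)/3}$. Then $|K_U|\le\bar K$ and $|\partial_jK_U|\le L\bar K$. With $\partial_u$ acting on $\xi$,
\[
\ip{u}{y}\,\partial_jK_U(y)=\int_{\mathcal B}\xi^je^{r\|\xi\|^2/2}\,\partial_u\cos\ip{\xi}{y}.
\]
Integrate by parts. The boundary term is at most $\bar K$ in absolute value by \eqref{eq:div}, and the interior term is at most $(1+rL^2)\bar K$. Both bounds hold for every $y$. Thus \eqref{eq:r2} gives
\[
|Z_t|\le\bar K\,(3+rL^2+L|\omega_t|).
\]
Conditioning first on $\F_t$ shows that $\E[e^{s\omega_t}\mid\F_{t-1}]\le e^{s^2(q+2r)/2}$ for all real $s$. Since $L\ge1$, the variable $\Delta_t=Z_t-\E[Z_t\mid\F_{t-1}]$ is conditionally sub-Gaussian with parameter $C\bar KL^2$.

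Each $\Delta_t$ is $\F_{t+1}$-measurable, so the even and the odd times form two martingale difference sequences. The Chernoff bound for each yields
\[
\Pr\Big\{\Big|\frac1T\sum_{t=1}^T\Delta_t\Big|>\frac\eta2\Big\}\le4\exp\Big(-\frac{cT\eta^2}{\bar K^2L^4}\Big).
\]
Finally, $\bar K^2L^4/\eta^2\le\Lambda^{8(1+r)/3}L^4\le C\Lambda^{3(1+r)}$. A union bound over the admissible triples, together with \eqref{eq:bias}, proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}\label{p:upper}
\begin{proof}
Since $\Phi(t,0)$ fixes constant vectors,
\begin{equation}\label{eq:expand}
\Pi x_t=\Pi\Phi(t,0)\Pi x_0+\sum_{l=0}^{t-1}\Pi\Phi(t,t-l)\,\theta_{t-l-1}.
\end{equation}
The same formula without the term $l=0$ gives $\Pi\mu_t$. We have $\sum_{l\ge0}\kappa e^{-l/\kappa}\le2\kappa^2$. By Young's convolution inequality, the stacked vectors $(\Pi x_t)_t$ and $(\Pi\mu_t)_t$ are therefore $h$-Lipschitz affine functions of the standard Gaussian vector $(Q_t^{-1/2}\theta_t)_t$. Also,
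\begin{equation}\label{eq:mean}
\|\E\,\Pi x_t\|\le e^{-(t-t_0)/\kappa}.
\end{equation}

Fix an admissible triple with $j\in\Ni$. For $t\ge1$, the covariance of the Gaussian vector $\Pi_Ux_t$ lies between $I$ and $h^2I$ on $\mathcal Z_U$. The mean $\E p_t(U)$ is $(2\pi)^{k/2}$ times its density at zero. Hence $\E p_t(U)\ge e^{-1/2}h^{-2d}$ when $t\ge t_0$ as well. At most $t_0\le\epsilon T/2$ of the times $1,\dots,T$ precede $t_0$, and $W_t^{ij}\le1$. So
\[
\E a_{ij}(U)\ge\tfrac12e^{-1/2}\epsilon h^{-2d}>3\eta .
\]
By \eqref{eq:p} and $Q_{t-1}^U\succeq I$, $p_t(U)$ is a $1$-Lipschitz function of $\Pi\mu_t$. Thus $a_{ij}(U)$ is an $(h/\sqrt T)$-Lipschitz function of a standard Gaussian vector, and
\[
\Pr\{a_{ij}(U)\le2\eta\}\le\exp\big(-T\eta^2/(2h^2)\big).
\]
Here $h^2/\eta^2\le\eta^{-3}\le\Lambda^3$ and $\Lambda=40(16q\kappa^4)^d/\epsilon$. By \eqref{eq:T} and a union bound, with probability at least $1-\delta/2$ we have $a_{ij}(U)>2\eta$ for all admissible triples with $j\in\Ni$. For $j\notin\Ni$ we have $a_{ij}(U)=0$. Now apply Theorem \ref{th:score} with $\delta/2$, and then Lemma \ref{le:search}.
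\end{proof}

\subsection{Proof of Theorem \ref{th:multi}}\label{p:multi}
\begin{proof}
Subtract the trajectories in pairs and divide by $\sqrt2$. This gives $\lfloor m/2\rfloor$ independent trajectories with $x_0=0$. Let $\widehat\E$ denote the average over them. For a time $t$ and a set $U\ni i$, put $z=\Pi_Uy_t$ and $\widehat\Gamma=\widehat\E[zz^\tp]$. On $\mathcal Z_U$ define
\[
\hat u_t=(\widehat\Gamma-rI)^{-1}\,\widehat\E\big[z\,(y_{t+1}^i-\bar y_t^U)\big],
\]
with $\hat u_t=0$ if the inverse does not exist.

Suppose that $(i,j,U)$ is admissible, and let $u,\omega_t$ be as in \eqref{eq:r2}. Then $\E[z\omega_t]=-ru$, so whenever the inverse exists,
\[
\hat u_t-u=(\widehat\Gamma-rI)^{-1}(\widehat\E-\E)[z\omega_t].
\]
Let $\Gamma=\E[zz^\tp]\succeq(1+r)I$. The centered Gaussian vector $(\Gamma^{-1/2}z,\omega_t)$ has dimension at most $2d+1$ and covariance norm at most $1+q+2r$. With probability at least $1-\delta$, its sample second moment is within $\rho=\epsilon/(6(1+r))$ of the true one, for all $t\le T$ and all admissible triples. On this event,
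\[
\Gamma^{-1/2}(\widehat\Gamma-rI)\Gamma^{-1/2}\succeq\Big(\frac1{1+r}-\rho\Big)I\succeq\frac{I}{2(1+r)}.
\]
Consequently $\|\hat u_t-u\|\le\|\Gamma^{1/2}(\hat u_t-u)\|\le2(1+r)\rho=\epsilon/3$. The scores $|U|^{-1}+\frac1T\sum_t\hat u_t^j$ are then within $\epsilon/3$ of $\overline W^{ij}$. Lemma \ref{le:search} applies to them with $\eta=\epsilon/2$.
\end{proof}

\subsection{Proof of Lemma \ref{le:mask}}\label{p:mask}
\begin{proof}
We first ignore the bounds on $\beta$ and $w$, and restore them in Part 4.

\begin{itemize}
\item \textit{Part 1: The hidden parameters.}
\end{itemize}
For $\gamma=\pm\gamma_0$, set
\[
\alpha_1=\frac{g_0}{2\sqrt D},\qquad\alpha_2=\frac1{32D^{3/2}},\qquad\lambda=\frac{\gamma}{\alpha_1\alpha_2}.
\]
Note that $|\lambda|\le64c_0D/g_0$. Draw $g\in[-g_0,g_0]$ with density
\begin{equation}\label{eq:prior}
J_\lambda^{-1}e^{-\lambda g}(1+g^2)^{-D/2}.
\end{equation}
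By symmetry, the normalizing constants satisfy $J_\lambda=J_{-\lambda}$. Given $g$, draw $\zeta,\zeta'\in\R^D$ whose $D$ coordinate pairs are independent standard normal pairs with correlation $g$. Put
\[
s=\frac1{1+g^2},\qquad\beta=\alpha_1\zeta,\qquad w=\alpha_2\zeta'-\gamma\beta .
\]

\begin{itemize}
\item \textit{Part 2: An exact symmetry.}
\end{itemize}
Now $B=\alpha_1\ip{\zeta}{X}+N_1$ and $Y=\alpha_2\ip{\zeta'}{X}+\gamma N_1+N_2$. Given $g$, the vector $X$ is independent of $(\zeta,\zeta')$. Let
\[
R=\|X\|^2,\qquad z=\lambda+gR .
\]
Given $(g,X)$, the pair $(B,Y)$ is centered Gaussian with covariance
\[
\begin{bmatrix}1+\alpha_1^2R&\alpha_1\alpha_2z\\ \alpha_1\alpha_2z&1+\gamma_0^2+\alpha_2^2R\end{bmatrix}.
\]
This is the same function of $(z,X)$ for both signs of $\gamma$. It therefore suffices to bound the total variation distance between the two laws of $(z,X)$.

The factor $(1+g^2)^{-D/2}$ in \eqref{eq:prior} cancels the normalization of $N(0,sI_D)$. So $(g,X)$ has density
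\[
\frac{\exp(-\lambda g-(1+g^2)R/2)}{J_\lambda(2\pi)^{D/2}},\qquad|g|\le g_0 .
\]
Use $\lambda g+g^2R/2=(z^2-\lambda^2)/(2R)$ and $dz=R\,dg$. The density of $(z,X)$ is
\begin{equation}\label{eq:sym}
\frac{\exp\big(-\frac R2-\frac{z^2-\lambda^2}{2R}\big)}{J_\lambda(2\pi)^{D/2}R}\quad\text{on }\{|z-\lambda|\le g_0R\},
\end{equation}
and zero elsewhere. The formula in \eqref{eq:sym} is even in $\lambda$. Hence the two densities coincide on the intersection of their supports. Their total variation distance is the mass that one of them puts outside the support of the other, namely
\begin{equation}\label{eq:escape}
\Pr\{|g+2\lambda/R|>g_0\}.
\end{equation}

\begin{itemize}
\item \textit{Part 3: The mass outside the common support.}
\end{itemize}
Let $\varrho=\log\frac{1+g_0^2/4}{1+g_0^2/16}>0$. Choose $c_0\le\min\{1/16,\varrho/4\}$ so small that $|\lambda|\le D\min\{g_0/16,\varrho/4\}$. Comparing \eqref{eq:prior} on $\{|g|>g_0/2\}$ and on $\{|g|\le g_0/4\}$ gives
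\[
\Pr\{|g|>g_0/2\}\le2e^{2|\lambda|g_0-\varrho D/2}\le2e^{-\varrho D/4}.
\]
Since $R/s\sim\chi_D^2$ and $s\ge1/2$, we have $\Pr\{R<D/4\}\le e^{-D/16}$. Outside these two events, $|g|+2|\lambda|/R\le g_0$. So \eqref{eq:escape} is at most $3e^{-c_0D}$.

\begin{itemize}
\item \textit{Part 4: Truncation.}
\end{itemize}
With probability at least $1-2e^{-D/2}$, both $\|\zeta\|$ and $\|\zeta'\|$ are at most $2\sqrt D$. In that case $\|\beta\|\le g_0$ and
\[
\|w\|_\infty\le\frac1{16D}+\gamma_0g_0\le\frac1{8D}.
\]
Otherwise replace $\beta$ and $w$ by zero. This defines $\pi_\pm$ and changes each law of $(X,B,Y)$ by at most $2e^{-D/2}$ in total variation. The triangle inequality gives the bound $7e^{-c_0D}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}\label{p:lower}
\begin{proof}
We place many independent copies of \eqref{eq:block} in one network, so that the sign of each $\gamma$ decides which edges exist. Choose $g_0\in(0,1/2]$ with
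\begin{equation}\label{eq:g0}
(1+g_0^2)(1+g_0)^2(1-g_0)^{-2}\le q,
\end{equation}
and take $c_0$ from Lemma \ref{le:mask}. Put
\[
k=\lfloor d/2\rfloor-16,\quad D=k-2,\quad\gamma_0=2\epsilon,\quad N=\Big\lfloor\frac n{2k}\Big\rfloor .
\]
For $d_*$ large and $c$ small, we have $D\ge\max\{d/4,16\}$, $N\ge\sqrt n/2$, $\gamma_0\le c_0/D$ and $\epsilon\le1/(8k)$.

\begin{itemize}
\item \textit{Part 1: The weights.}
\end{itemize}
For every sufficiently large number of vertices there is a $16$-regular multigraph whose nontrivial adjacency eigenvalues have modulus at most $8$ \cite{friedman}. Let $H$ be its adjacency matrix on $n/2$ vertices, divided by $16$. Select $N$ disjoint blocks of $k$ vertices. In each block choose distinct vertices $a,b$ with $H^{ab}=0$, which is possible since $k\ge18$.

Define a symmetric stochastic matrix $M'$ as follows. Start with entries $1/k$ within each block and the identity outside the blocks. In each block, lower the entries $(a,b)$ and $(b,a)$ to $4\epsilon$, and add the removed mass to $(a,a)$ and $(b,b)$. Put $M=(H+M')/2$. Then $M^{ab}=\gamma_0$, and $M$ has norm at most $3/4$ on zero-sum vectors.

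Assign a value $\gamma=\pm\gamma_0$ to each block. Let $A_t$ be zero except in the rows $a$. Row $a$ has the entry $\gamma$ in column $b$, and a vector $w_t$ with $\|w_t\|_\infty\le1/(8D)$ in the $D$ columns of its block other than $a,b$. On two copies of the vertex set, define
\begin{equation}\label{eq:lift}
W_t=\frac12\begin{bmatrix}M+A_t&M-A_t\\M-A_t&M+A_t\end{bmatrix}.
\end{equation}
Each entry of $w_t$ is at most $1/(4k)$ in modulus, while the corresponding entry of $M$ is at least $1/(2k)$. So $W_t$ is doubly stochastic, and its nonzero entries are at least $\epsilon$. Each row has at most $2(k+16)\le d$ nonzero entries.

The support of $W_t$ does not depend on $w_t$. If $\gamma>0$, each copy of $a$ listens only to the same copy of $b$. If $\gamma<0$, it listens only to the other copy. Thus $\G$ determines all $N$ signs.

For a state $x=(x',x'')$, use the orthogonal coordinates $x^\pm=(x'\pm x'')/\sqrt2$. In these coordinates $W_t$ is block diagonal with blocks $M$ and $A_t$. The rows of $A_t$ have disjoint supports, so $\|A_t\|\le1/8+\gamma_0\le3/4$. It follows that $\|\Pi W_t\|\le3/4$.

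\begin{itemize}
\item \textit{Part 2: A random schedule.}
\end{itemize}
Draw the $N$ signs independently and uniformly. For each block and each $t\ge1$, draw $(s_t,\beta_t,w_t)$ independently from $\pi_+$ or $\pi_-$, according to the sign of the block. Put $w_0=0$ and $x_0=0$.

In the coordinates $x^\pm$, let $Q_{t-1}$ be block diagonal. On the $D+1$ coordinates of $x^-$ that belong to a block and differ from $a$, it is the covariance of $(X,B)$ in \eqref{eq:block} with parameters $(s_t,\beta_t)$, where $B$ corresponds to $b$. Elsewhere it is the identity. Its eigenvalues lie in
\[
\big[(1-g_0)^2/(1+g_0^2),\ (1+g_0)^2\big].
\]
By \eqref{eq:g0}, multiplying all process noises by one known constant gives $I\preceq Q_t\preceq qI$. This only rescales the states, so we omit the constant. Every realization of the schedule now defines a system in $\mathcal H$.

We may reveal the states to the estimator, since it can add the observation noise itself. In a given block, the coordinates of $x_t^-$ other than $a$ equal those of the noise $\theta_{t-1}^-$. Call them $(X_t,B_t)$. The remaining coordinate obeys
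\[
Y_t:=x_{t+1}^{-,a}=\ip{w_t}{X_t}+\gamma B_t+\theta_t^{-,a}.
\]
Reveal $Y_{T+1}$ as well. Given the signs, the triples $(X_t,B_t,Y_t)$ for $1\le t\le T+1$ are independent across times and blocks, with laws $P_\pm$. The other data are the process $x^+$, the coordinates of $x^-$ outside the blocks, and the variables $x_1^{-,a}$. They are independent of the signs and of these triples.

\begin{itemize}
\item \textit{Part 3: The error probability.}
\end{itemize}
The posterior law of the signs is a product. The best probability of finding all of them is therefore $(1-p_e)^N$, where
\[
p_e=\tfrac12\big(1-\TV(P_+^{\otimes(T+1)},P_-^{\otimes(T+1)})\big).
\]
Let $\tau=7e^{-c_0D}$, which is at most $1/2$ for large $d_*$. Coupling each time step optimally gives
\[
p_e\ge\tfrac12(1-\tau)^{T+1}\ge\tfrac12e^{-4\tau T}.
\]
Alternatively, run the same construction with the constant parameters $(s,\beta,w)=(1,0,0)$. The Kullback--Leibler divergence per step is then $2\gamma_0^2=8\epsilon^2$, which gives $p_e\ge\frac14e^{-16\epsilon^2T}$.

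If $c$ is small enough, \eqref{eq:lower} implies that one of the two constructions has $p_e\ge\frac14N^{-1/2}$. For that construction, the average success probability of any estimator is at most
\[
e^{-Np_e}\le e^{-\sqrt N/4}\le e^{-n^{1/4}/6}.
\]
Some realization of the schedule has success probability no larger than this average.
\end{proof}

\subsection{Proof of Theorem \ref{th:nonid}}\label{p:nonid}
\begin{proof}
Use \eqref{eq:lift} on three vertices $1,2,a$, with all entries of $M$ equal to $1/3$. The only nonzero entries of $A_t$ are $w_1,w_2\in(-1/6,1/6)$, in positions $(a,1)$ and $(a,2)$. Let $Q_{t-1}$ be the identity, except that it equals a matrix $\Omega^{-1}$ with $I\prec\Omega^{-1}\prec qI$ on the coordinates $1,2$ of $x^-$. Such systems lie in $\mathcal H$. Take $A_0=0$ and draw $(w,\Omega)$ independently at each $t\ge1$.

As in Appendix \ref{p:lower}, the law of the trajectory is determined by the mixture over $(w,\Omega)$ of the densities $(2\pi)^{-3/2}(\det\Omega)^{1/2}f$, where
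\[
f=\exp\big(-\tfrac12(Y-\ip{w}{X})^2-\tfrac12X^\tp\Omega X\big).
\]
Use the parameters $(w_1,w_2,\Omega_{11},\Omega_{12},\Omega_{22})$ and define
\[
\mathcal D=2\,\partial_{w_1}\partial_{\Omega_{22}}-\partial_{w_2}\partial_{\Omega_{12}} .
\]
Both $2\partial_{w_1}\partial_{\Omega_{22}}f$ and $\partial_{w_2}\partial_{\Omega_{12}}f$ equal $-X_1X_2^2(Y-\ip{w}{X})f$. Hence $\mathcal Df=0$.

Take a nonzero smooth $\varphi\ge0$ with compact support in the open parameter set, and put $\psi=(\det\Omega)^{-1/2}\mathcal D\varphi$. Integration by parts over the parameters gives
\[
\int\psi\,(\det\Omega)^{1/2}f=\int\varphi\,\mathcal Df=0
\]
for every $(X,Y)$. Integrating over $(X,Y)$ shows that $\int\psi=0$. On the other hand,
\begin{align*}
\int w_1\psi&=\int\varphi\,\mathcal D\big(w_1(\det\Omega)^{-1/2}\big)\\
&=-\int\varphi\,\Omega_{11}(\det\Omega)^{-3/2}<0 .
\end{align*}
The positive and negative parts of $\psi$ thus have the same nonzero mass. After normalization they are two probability laws with the same mixture and different means of $w_1$.
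\end{proof}

\subsection{Proof of Corollary \ref{co:adaptive}}\label{p:adaptive}
\begin{proof}
The vectors $Q_t^{-1/2}\theta_t$ are i.i.d.\ standard normal, so $\frac1T\sum_{t<T}\|\theta_t\|^2$ is almost surely bounded in $T$. Formula \eqref{eq:expand} and Young's inequality hold for each realization. Hence $G_T=\frac1T\sum_{t=1}^T\|\Pi\mu_t\|^2$ is almost surely bounded too.

By \eqref{eq:p}, $p_t(U)\ge q^{-d}e^{-\|\Pi\mu_t\|^2/2}$. For an admissible triple with $\overline W^{ij}>0$, Jensen's inequality and $W_t^{ij}\le1$ give
\[
a_{ij}(U)\ge q^{-d}\,\overline W^{ij}\exp\big(-G_T/(2\overline W^{ij})\big).
\]
So $\liminf_Ta_{ij}(U)>0$ on edges, while $a_{ij}(U)=0$ on non-edges. For large $T$, Theorem \ref{th:score} applies with $\eta=1/\log T$ and $\delta=T^{-2}$. By the Borel--Cantelli lemma, the hypothesis of Lemma \ref{le:search} almost surely holds for all large $T$.
\end{proof}

\subsection{Proof of Theorem \ref{th:fast}}\label{p:fast}
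\begin{proof}
The event in the proof of Theorem \ref{th:upper} covers all admissible triples at once. So it suffices to show that, with probability at least $1-\delta$, every $\mathcal C_i$ contains $\Ni$ and has at most $n_0+1$ elements. This is clear if $n<n_0$. Assume $n\ge n_0$.

By \eqref{eq:expand}, the cross-covariance of $\Pi y_{t+1}$ and $\Pi y_t$ is
\[
\sum_{l=0}^{t-1}\Pi\Phi(t+1,t-l)\,Q_{t-l-1}\,\Phi(t,t-l)^\tp\Pi ,
\]
and its norm is at most $h^2$. By double stochasticity, entry $(i,j)$ of the $l$-th term has the form
\[
(\pi-\bm1/n)^\tp Q_{t-l-1}(\pi'-\bm1/n)\ge\pi^\tp Q_{t-l-1}\pi'-2q/n,
\]
where $\pi,\pi'$ are probability vectors and $\bm1$ is the all-one vector. The inequality uses that $Q_{t-l-1}$ is diagonal.

For $l=0$ we have $\pi'=e_j$, and the entry is at least $W_t^{ij}-2q/n$. For $l\ge1$, Assumption \ref{as:rate} shows that it is at least
\[
-\min\{2q/n,\ q\kappa^2e^{-2l/\kappa}\}\ge-q\kappa e^{-l/\kappa}\sqrt{2/n}.
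\]
The sum over $l$ is therefore at least $W_t^{ij}-h^2/\sqrt n\ge W_t^{ij}-\epsilon/16$.

Let $\Sigma=\E\widehat\Sigma$. By \eqref{eq:mean} and $\epsilon T/2\ge t_0$, the means of the states contribute to $\Sigma$ a matrix of norm at most $(1+\kappa)/T\le\epsilon/16$. The discarded times carry at most $\epsilon/2$ of $\overline W^{ij}$. Hence
\[
\|\Sigma\|\le2h^2,\qquad\Sigma^{ij}\ge3\epsilon/8\quad\text{for }j\in\Ni .
\]

Each $T\widehat\Sigma^{ij}$ is the inner product of two jointly Gaussian vectors of dimension at most $T$. Their covariance norms are at most $h^2+r$, and their means have squared norm at most $1+\kappa$. The Hanson--Wright inequality \cite{vershynin} and the Gaussian tail bound for the linear terms give, with probability at least $1-\delta$,
\[
\max_{i,j}|\widehat\Sigma^{ij}-\Sigma^{ij}|\le Ch^2\sqrt{\log(n/\delta)/T}\le\epsilon/8 .
\]
The last step uses \eqref{eq:T}. On this event $\Ni\subseteq\mathcal C_i$, and each $j\in\mathcal C_i\setminus\{i\}$ has $\Sigma^{ij}\ge\epsilon/8$. A row of $\Sigma$ has Euclidean norm at most $2h^2$, so there are at most $(16h^2/\epsilon)^2=n_0$ such indices.

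Forming $\widehat\Sigma$ costs $O(n^2T)$. The search then uses $n_0^{O(d)}$ scores per node, each a sum of $T$ terms.
\end{proof}

\end{document}
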